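# The Minimax Rate of the Regularized Kernel Kullback–Leibler Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Chazal, Korba and Bach (2024) showed that the regularized kernel Kullback–Leibler (KKL) divergence can be estimated at a nearly parametric rate, and proposed to move particles along its gradient flow towards a sampled target. We determine how much of this rate survives along the flow. For the kernel $\exp(-|x-y|^2/\sigma^2)$, any regularization parameter, any dimension and $2\le n=m^{o(1)}$ particles, the minimax error for recovering the flow at time $t$ from $m$ target samples is
$$m^{-\frac12\exp(-8t/\sigma^2)+o(1)}.$$
Running the flow on the empirical target attains this rate. The sample size needed to follow the flow is therefore doubly exponential in time, whereas an exponential sample size suffices for the maximum mean discrepancy. The exponent already deteriorates for the transport between two concentric regular polygons. The cause is that the KKL gradient is only log-Lipschitz, with a leading constant that we compute. The same analysis shows that, in dimension at least two, descent with a constant step size almost never converges to a target with as many equally weighted atoms as there are particles.

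## 1 Introduction

Many sampling and generative methods move particles along the Wasserstein gradient flow of a discrepancy to a target distribution $q$. When $q$ is known only through $m$ samples, the flow that is computed is driven by the empirical measure $\hat q$. One then needs to know for how long it stays close to the flow driven by $q$.

For the maximum mean discrepancy (MMD) with a smooth kernel, the velocity field is Lipschitz. Grönwall's lemma bounds the error at time $t$ by $e^{Ct}/\sqrt m$, so time affects the constant but not the rate. Bounds of this kind are known for the particle schemes of MMD (Arbel et al., 2019) and of KALE (Glaser et al., 2021).

The KKL divergence of Bach (2022) is the quantum relative entropy between kernel covariance operators. Chazal et al. (2024) introduced a regularized version $\mathrm{KKL}_\alpha$ that is finite for discrete measures. They proved that its value concentrates at a parametric rate up to logarithms (their Proposition 4), and derived a descent scheme for it. They gave no guarantee for the flow, and listed its convergence as open. It is natural to expect that their rate extends from the value to the flow, as it does for the MMD.

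We show that the rate extends to the gradient but not to the flow, and we find the exact loss. With the kernel $\exp(-|x-y|^2/2)$, the exponent $1/2$ becomes $e^{-4t}/2$, and no estimator does better. In the worst case, $m$ samples determine the flow only up to time $\frac14\log\log m$. We also show that the scheme with a constant step size has no convergence guarantee, even locally.

Section 2 sets up the flow. Section 3 treats the regularity and concentration of its velocity field. Section 4 contains the minimax rate and the polygon example, and Section 5 the result on time discretization. Related work is in Section 6, and complete proofs are in the appendix.

## 2 The regularized KKL and its particle flow

**Notations.** We use $k(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^d$, with RKHS $\mathcal H$ and feature map $\varphi$. The kernel $\exp(-|x-y|^2/\sigma^2)$ reduces to this one by rescaling space and replacing $t$ with $2t/\sigma^2$. The covariance operator of a probability measure $p$ is $\Sigma_p=\int\varphi\varphi^*dp$. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ are the Hilbert–Schmidt, operator and trace norms.

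The parameter $\alpha\in(0,1)$ is fixed. Constants $c,C>0$ may change from line to line, and depend only on $\alpha$ unless stated otherwise. Constants $C_d$ also depend on $d$. The sample size satisfies $m\ge2$.

**The flow.** A configuration $X=(x_1,\dots,x_n)$ defines $p_X=\frac1n\sum_i\delta_{x_i}$. Configurations carry the inner product $\langle X,Y\rangle=\frac1n\sum_i x_i\cdot y_i$, so that $W_2(p_X,p_Y)\le\|X-Y\|$. For any target $q$, the objective is
$$F_q(X)=\mathrm{KKL}_\alpha(p_X\|q)=\operatorname{Tr}\Sigma_{p_X}(\log\Sigma_{p_X}-\log\Gamma),\qquad \Gamma=\alpha\Sigma_{p_X}+(1-\alpha)\Sigma_q .$$
Let $V_q$ be the gradient of $F_q$ for this inner product. The flow and the descent scheme of Chazal et al. (2024, Section 4) are
$$\dot X_t=-V_q(X_t),\qquad X^{l+1}=X^l-\gamma V_q(X^l).$$

**Resolvents.** Let $A=A_X:\mathbb R^n\to\mathcal H$ have columns $\varphi(x_i)/\sqrt n$, so that $\Sigma_{p_X}=AA^*$. Its differential $J=J_X$ maps $S=(s_i)$ to the operator with columns $\nabla\varphi(x_i)s_i/\sqrt n$. For $\beta>0$, set
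$$R=(\Gamma+\beta)^{-1},\quad M=I-\alpha A^*RA,\qquad R_0=(AA^*+\beta)^{-1},\quad M_0=I-A^*R_0A .$$
Then $0\preccurlyeq M,M_0\preccurlyeq I$. For $E:\mathbb R^n\to\mathcal H$, define
$$K_\beta E=R_0EM_0^2-REM^2 .$$
This map is a difference of two positive maps of norm at most $1/\beta$. Hence $\|K_\beta E\|\le\|E\|/\beta$.

## 3 Regularity and concentration of the KKL gradient

**Regularity.** The first result bounds the modulus of continuity of $V_q$ and identifies its singular part.

**Proposition 1.** *For every $q$, the function $F_q$ is $C^1$, and each of the $n$ components of $V_q$ has norm at most $C\log(en)$. Let $\delta=\|X-Y\|\le1$.*

*(a) We have $\|V_q(Y)-V_q(X)\|\le4\delta\log(1/\delta)+C\delta\log(en)$.*

*(b) If all points of $X$ and $Y$ have norm at most $B$, where $B\ge2$, then $\|V_q(Y)-V_q(X)\|\le11\delta\log(1/\delta)+C_d\,\delta\log B$.*

*(c) If $\|S\|=1$ and $0<|h|\le1$, then, with $J$ and $K_\beta$ evaluated at $X$,*
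$$\Big\|V_q(X+hS)-V_q(X)+2h\int_{h^2}^1J^*K_\beta JS\,d\beta\Big\|\le C|h|\big(\log(en)+\max_i|s_i|\big).$$

By Osgood's criterion, the flow exists for all times and is unique, even when particles coincide. The proof is in Appendix B.1.

*Sketch of proof.* We write $F_q$ as an integral of resolvents over $\beta$. The Hessian of the integrand in $A$ is $-2K_\beta$ plus terms whose integral is bounded. A displacement of size $\delta$ can be linearized for $\beta\ge\delta^2$, and smaller $\beta$ contribute little. ∎

**Remark 2.** The constant $4$ is optimal, by the example behind Proposition 5. Moreover, for every target $q$, the functional $\mathrm{KKL}_\alpha(\cdot\|q)$ fails to be $\lambda$-displacement convex for any $\lambda\in\mathbb R$. Both facts are shown in Appendix B.4.

**Statistical properties.** At a given configuration, the gradient is estimated at a nearly parametric rate. No assumption on the target is needed.

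**Proposition 3.** *Let $\hat q$ be the empirical measure of $m$ i.i.d. samples from $q$. For every $X$,*
$$\mathbb E\|V_{\hat q}(X)-V_q(X)\|\le C\sqrt{n/m}\,\log m .$$
*The same bound holds when $\hat q$ is replaced with a deterministic $\tilde q$ such that $|d\tilde q/dq-1|\le m^{-1/2}$. If all points of $X$ have norm at most $B\ge2$, then $n$ can be replaced with $C_d(B^2+\log m)^d$.*

The proof, in Appendix B.2, combines the resolvent identity with a variance computation.

## 4 Minimax estimation of the KKL flow

Let $X_t^q$ be the flow from $X_0$ with target $q$. An estimator $\hat p$ knows $X_0$, observes $m$ i.i.d. samples from $q$, and returns a probability measure. The minimax risk is
$$\mathcal R_{n,m}(t)=\sup_{X_0}\ \inf_{\hat p}\ \sup_q\ \mathbb E\,W_2\big(\hat p,\,p_{X^q_t}\big).$$

**Upper bound.** Propositions 1 and 3 control the empirical flow (Appendix B.3).

**Proposition 4.** *For all $d,n,q,X_0$ and $t$,*
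$$\mathbb E\|X_t^{\hat q}-X_t^q\|\le(1+t)(en)^C\Big(\frac{\log m}{\sqrt m}\Big)^{e^{-4t}}.$$
*If the initial points lie in the unit ball, the left side is also at most $C'(\log enm)^{C'}m^{-e^{-11t}/2}$, where $C'$ depends only on $\alpha,d,t$.*

**Lower bound.** The loss in the exponent is shared by every estimator.

**Proposition 5.** *For each $\eta\in(0,1/10]$ there is $C=C(\alpha,\eta)$ with the following property. If $d\ge1$, $n\ge2$ and*
$$\min(t,1)\,e^{-4(1-\eta)t}\log m\ge C\log(en),$$
*then*
$$\mathcal R_{n,m}(t)\ge(en)^{-C}\,m^{-\frac{1+\eta}2e^{-4(1-\eta)t}}.$$
*The bound is witnessed by an initial configuration and two targets in the unit ball, each target having at most four atoms.*

*Sketch of proof.* Two particles at $\pm r$ separate according to $\dot r\approx4r\log(1/r)$. Target atoms of mass of order $1/m$ change the constant in this law while $r^2<1/m$. A sample misses these atoms with constant probability, and the later expansion magnifies their effect. See Appendix B.4. ∎

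Together, the two bounds give the main result.

**Theorem 6.** *Let $d\ge1$ and $\alpha\in(0,1)$.*

*(i) For fixed $t>0$ and $2\le n=m^{o(1)}$, as $m\to\infty$,*
$$\mathcal R_{n,m}(t)=m^{-\frac12e^{-4t}+o(1)},$$
*and the empirical flow attains this rate.*

*(ii) Fix $n\ge2$ and let $T_m(\varepsilon)=\inf\{t:\mathcal R_{n,m}(t)>\varepsilon\}$. Then*
$$\lim_{\varepsilon\to0}\liminf_{m\to\infty}\frac{T_m(\varepsilon)}{\log\log m}=\lim_{\varepsilon\to0}\limsup_{m\to\infty}\frac{T_m(\varepsilon)}{\log\log m}=\frac14 .$$

*Proof.* For (i), let $m\to\infty$ and then $\eta\to0$ in Propositions 4 and 5. For (ii), the bound of Proposition 4 tends to zero uniformly over $t\le(\frac14-\eta)\log\log m$. Conversely, the condition of Proposition 5 is an equality at a time $t=\frac{\log\log m}{4(1-\eta)}+O(1)$. At that time, its lower bound is a positive constant independent of $m$. ∎

The exponent also decays exponentially when $n=m$, as in the experiments of Chazal et al. (2024). For even $n$, the two-particle example can be duplicated without changing the flow. For initial points in the unit ball, the minimax exponent then lies between $e^{-11t}/2$ and $e^{-4t}/2$.

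**An example with separated particles.** Proposition 5 starts from particles at a distance polynomially small in $m$. The next example has no such pair, and resembles the ring experiments of Chazal et al. (2024).

Identify $\mathbb R^2$ with $\mathbb C$. Let $N$ be the largest even integer with $N!\le m$, and set $n=2N$ and $\zeta=e^{i\pi/N}$. Then $n\sim2\log m/\log\log m$. Consider the targets
$$q_\varepsilon=\frac1n\sum_{j=1}^n\big(1+(-1)^j\varepsilon\big)\delta_{\zeta^j}.$$

**Proposition 7.** *There are $\rho_0\in(0,1)$ and $c>0$, depending only on $\alpha$, with the following property. Start from the regular polygon $X_0=(\rho_0\zeta^j)_j$ and fix $t>0$. As $m\to\infty$,*
$$\inf_{\hat p}\ \max_{q\in\{q_0,\,q_{1/\sqrt m}\}}\mathbb E\,W_2\big(\hat p,\,p_{X^q_t}\big)\ge m^{-\frac12e^{1-ct}-o(1)}.$$

Here the particles are more than $1/\log m$ apart, and the target has a single unknown parameter.

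*Sketch of proof.* The alternating weights push the polygon into a zigzag of amplitude at least $m^{-1-o(1)}$. The Gram matrix has an eigenvalue $m^{-1+o(1)}$ at the zigzag frequency. The entropy term therefore amplifies the zigzag in the same way as it separates two nearby particles. See Appendix B.5. ∎

## 5 Time-discretized KKL gradient flow

The logarithmic singularity is also present at the global minimizer. There it accelerates the flow and destabilizes the scheme.

**Proposition 8.** *Let $q=p_Y$, where $Y$ consists of $n$ distinct points. There are $c,C>0$, depending on $Y$ and $\alpha$, such that the following hold.*

*(a) If $\|X_0-Y\|\le c$, then $\|X_t^q-Y\|\le\|X_0-Y\|^{e^{ct}}$.*

*(b) For every step size $\gamma\in(0,1]$, either $p_{X^l}=q$ for some finite $l$, or*
$$\limsup_{l\to\infty}W_2(p_{X^l},q)\ge ce^{-C/\gamma}.$$
*If $d\ge2$, the second case holds for Lebesgue-almost every $X^0$.*

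*Sketch of proof.* Near $Y$, the gradient is a positive definite linear map multiplied by $\log(1/\|X-Y\|)$. Any fixed step eventually overshoots. See Appendix B.6. ∎

## 6 Related work

**Kernel divergences and their flows.** Bach (2022) and Chazal et al. (2024) bound the error on the value of the kernel entropy and of $\mathrm{KKL}_\alpha$. We take from them the resolvent representation of the divergence. Cribeiro-Ramallo et al. (2026) prove minimax lower bounds for the values of the MMD and related discrepancies.

The finite-sample analyses of MMD and KALE descent (Arbel et al., 2019; Glaser et al., 2021) use a Lipschitz velocity field. Neumayer et al. (2024) construct the flows of kernel-regularized $f$-divergences through $\lambda$-convexity. Remark 2 rules out both approaches for the KKL. We know of no earlier finite-sample bound, upper or lower, for its flow.

**Log-Lipschitz dynamics.** Stability estimates of the form $\delta^{\exp(-Ct)}$ are classical for the planar Euler equation (Yudovich, 1963), where Bahouri and Chemin (1994) showed that the loss really occurs. Carrillo et al. (2014) and Craig (2017) prove such estimates for Wasserstein gradient flows, including Keller–Segel flows. The passage from Propositions 1 and 3 to Proposition 4 is their kind of argument. Our contribution is the sharp modulus of the KKL gradient, whose singularity comes from the operator logarithm although the kernel is analytic, together with the matching statistical lower bound. The latter uses Le Cam's two-point method (Tsybakov, 2009).

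## 7 Conclusion

The nearly parametric rate of the regularized KKL holds for its gradient, but along the flow the optimal exponent is $e^{-4t}/2$. No other use of the samples improves this exponent, and neither does another fixed choice of $\alpha$.

These results have limitations. They concern the Gaussian kernel, and the exponent is exact only for $n=m^{o(1)}$. The lower bounds are worst-case statements whose initial configurations depend on $m$, so faster rates remain possible from a fixed smooth initial density. They concern trajectories, and do not decide whether the continuous flow converges globally.

## References

- M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.
- F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory* 69(2), 2022.
- H. Bahouri, J.-Y. Chemin. Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides. *Arch. Ration. Mech. Anal.* 127, 1994.
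- J. A. Carrillo, S. Lisini, E. Mainini. Uniqueness for Keller–Segel-type chemotaxis models. *Discrete Contin. Dyn. Syst.* 34, 2014.
- C. Chazal, A. Korba, F. Bach. Statistical and geometrical properties of regularized kernel Kullback–Leibler divergence. *NeurIPS*, 2024. arXiv:2408.16543.
- K. Craig. Nonconvex gradient flow in the Wasserstein metric and applications to constrained nonlocal interactions. *Proc. London Math. Soc.* 114, 2017.
- J. Cribeiro-Ramallo, F. Kalinke, Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
- P. Glaser, M. Arbel, A. Gretton. KALE flow: a relaxed KL gradient flow for probabilities with disjoint support. *NeurIPS*, 2021.
- S. Neumayer, V. Stein, G. Steidl. Wasserstein gradient flows for Moreau envelopes of f-divergences in reproducing kernel Hilbert spaces. arXiv:2402.04613, 2024.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
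- V. I. Yudovich. Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.* 3, 1963.

## A Additional background

### A.1 Gaussian features and operators

Differentiating $k$ gives $\|\varphi(x)\|=1$, $\|\nabla\varphi(x)u\|=|u|$ and $\|\nabla^2\varphi(x)[u,v]\|\le\sqrt3|u||v|$. Hence $J_X$ is an isometry, and $\|A_X-A_Y\|\le\|X-Y\|$.

Let $\mathrm{df}(\beta)=\operatorname{Tr}A^*R_0A\le\min(n,1/\beta)$. Since $\Gamma+\beta\succcurlyeq\alpha(AA^*+\beta)$, we have $\operatorname{Tr}A^*RA\le\mathrm{df}(\beta)/\alpha$. If all points have norm at most $B\ge2$, then
$$\mathrm{df}(\beta)\le C_d\big(B^2+\log(1/\beta)\big)^d\qquad(0<\beta\le1).\tag{1}$$
Indeed, expand $e^{x\cdot y}$ in monomials. The part of $\varphi(x)$ of degree above $j$ has squared norm $\mathbb P(\mathrm{Poisson}(|x|^2)>j)\le e^{2B^2-j}$. Thus $\mathrm{df}(\beta)\le(j+1)^d+e^{2B^2-j}/\beta$, and we take $j=\lceil2B^2+\log(1/\beta)\rceil$.

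We use the operator monotonicity of the logarithm, and the spectral bound
$$\int_0^\infty R\,\Gamma R\,d\beta\preccurlyeq I.\tag{2}$$
We also use Pinsker's inequality $F_q(X)\ge\frac12\|\Sigma_{p_X}-\Gamma\|_1^2$ (Bach, 2022, Proposition 4(e)).

### A.2 Two standard tools

**Bihari's inequality.** Let $\Lambda\ge e$ and $\lambda>0$. Suppose that a continuous function $\delta\ge0$ with $\delta(0)=0$ satisfies $\delta(s)\le\Xi+\int_0^s\lambda\delta\log(\Lambda/\delta)$ for $s\le t$, as long as $\delta\le1$. If $z=\Lambda(\Xi/\Lambda)^{e^{-\lambda t}}<1$, then $\delta(t)\le z$.

**Two-point bound.** Suppose that the flows for $q$ and $\tilde q$ are at $W_2$-distance $w$ at time $t$. By the triangle inequality, every estimator has risk at least $\frac w2\int\min(dq^{\otimes m},d\tilde q^{\otimes m})$ at one of the two targets. The integral is at least $\frac12\exp(-m\,\mathrm{KL}(\tilde q\|q))$ (Tsybakov, 2009, Lemma 2.6).

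## B Proofs

### B.1 Proof of Proposition 1

**The gradient.** The integral formula for the logarithm gives
$$F_q(X)=\int_0^\infty\big(\operatorname{Tr}A^*RA-\operatorname{Tr}A^*R_0A\big)\,d\beta .$$
The gradient of the integrand with respect to $A$ is
$$G_\beta(A)=2RAM-2R_0AM_0=2(U-U_0)A,$$
where $U=R-\alpha RAA^*R$ and $U_0=R_0-R_0AA^*R_0$.

We have $0\preccurlyeq U\preccurlyeq R\preccurlyeq\beta^{-1}I$, so $U^2\preccurlyeq R/\beta$. Also $\varphi(x_i)^*R\varphi(x_i)\le n/\alpha$, and $U=\beta^{-1}I+O(\beta^{-2})$ in operator norm. The same statements hold for $U_0$ and $R_0$. Therefore $g_i(\beta)=2(U-U_0)\varphi(x_i)$ satisfies
$$\|g_i(\beta)\|\le\min\Big(\frac2\beta,\ C\sqrt{\frac n\beta},\ \frac C{\beta^2}\Big),\qquad\text{and}\qquad\|G_\beta\|\le C\sqrt{\frac{\mathrm{df}(\beta)}\beta}.\tag{3}$$
By dominated convergence, $F_q$ is $C^1$ and $V_q(X)=J_X^*G(A_X)$, where $G=\int_0^\infty G_\beta\,d\beta$. The $i$-th component of $V_q$ is $\nabla\varphi(x_i)^*\int g_i\,d\beta$. By (3), its norm is at most $C\log(en)$.

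**The derivative of $G_\beta$.** Put $T=\sqrt\alpha RA$. Differentiating in a direction $E$ gives
$$\mathrm dR=-\sqrt\alpha(RET^*+TE^*R),\qquad \mathrm d(RA)=REM-TE^*T,\qquad \mathrm dM=-\sqrt\alpha(ME^*T+T^*EM).$$
Hence
$$\mathrm d(RAM)=REM^2-\big(TE^*TM+TME^*T+TT^*EM\big).\tag{4}$$
For every $A$, the operator norms of $R,T,M$ are at most $\beta^{-1},\beta^{-1/2},1$. By the formulas above, each differentiation multiplies these bounds by at most $C\|E\|\beta^{-1/2}$. Taking $\alpha=1$ gives the same identities and bounds for $R_0AM_0$. Thus
$$\|\mathrm dG_\beta[E]\|\le C\|E\|/\beta,\qquad\|\mathrm d^2G_\beta[E,E]\|\le C\|E\|^2\beta^{-3/2}.\tag{5}$$

Pair the bracket in (4) with a Hilbert–Schmidt operator $Z$. Each of its three terms contributes at most $\|T^*Z\|\,\|T^*E\|$. Since $TT^*\preccurlyeq R\Gamma R$, (2) gives $\int\|T^*Z\|^2d\beta\le\|Z\|^2$. By Cauchy–Schwarz, the integral of the bracket over any interval of $\beta$ has norm at most $3\|E\|$.

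Finally, $\|K_\beta E\|\le C\|E\|/\beta^2$ for $\beta\ge1$. We conclude that
$$\int_{\delta^2}^\infty \mathrm dG_\beta[E]\,d\beta=-2\int_{\delta^2}^1K_\beta E\,d\beta+O(\|E\|).$$

**Integration over $\beta$.** Take $E=A_Y-A_X$, so that $\|E\|\le\delta$, and let $0<\epsilon\le\delta^2$. For $\beta\ge\delta^2$ we use Taylor's formula, whose remainder integrates to $O(\delta)$ by (5). On $[\epsilon,\delta^2]$ we use the first bound in (5). This gives
$$\Big\|G(A_Y)-G(A_X)+2\int_{\delta^2}^1K_\beta E\,d\beta\Big\|\le C\delta\Big(1+\log\frac{\delta^2}\epsilon\Big)+\tau,\tag{6}$$
where $\tau=\int_0^\epsilon(\|G_\beta(A_X)\|+\|G_\beta(A_Y)\|)\,d\beta$. The term involving $K_\beta$ has norm at most $4\delta\log(1/\delta)$.

**Conclusion.** Write
$$V_q(Y)-V_q(X)=J_X^*\big(G(A_Y)-G(A_X)\big)+(J_Y-J_X)^*G(A_Y).\tag{7}$$
By (3), the last term is at most $C\delta\log(en)$. The choice $\epsilon=\delta^2/n$ gives $\tau\le C\delta$, which proves (a). For $Y=X+hS$ we have $\|E-hJS\|\le h^2\max_i|s_i|$, which proves (c).

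For (b), let $\Lambda=B^2+\log(1/\delta)$ and $\epsilon=\delta^2\Lambda^{-d}$. By (1) and (3), $\tau\le C_d\delta$. Splitting its integral at $\epsilon$ bounds the last term of (7) by $\sqrt3\,\delta(2\log(1/\epsilon)+C)+2\tau$. The total is at most
$$(4+4\sqrt3)\,\delta\log(1/\delta)+C_d\,\delta\log\Lambda .$$
Since $4+4\sqrt3<11$, this proves (b). ∎

### B.2 Proof of Proposition 3

Let tildes denote the operators associated with a second target $\tilde q$, and put $Z=(\tilde\Gamma-\Gamma)RA$. The resolvent identity gives
$$RAM-\tilde RA\tilde M=\tilde RZM-\tilde T\tilde T^*Z .$$
Hence $\|\tilde G_\beta-G_\beta\|\le4\|Z\|/\beta$.

For $\tilde q=\hat q$, independence of the samples gives
$$\mathbb E\|Z\|^2\le\frac{(1-\alpha)^2}m\operatorname{Tr}A^*R\Sigma_qRA\le\frac{\mathrm{df}(\beta)}{\alpha m}.$$
In the deterministic case, $\Sigma_{\tilde q}-\Sigma_q=m^{-1/2}\Sigma_q^{1/2}W\Sigma_q^{1/2}$ with $\|W\|_{\rm op}\le1$, so the same bound holds.

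Using (3) for $\beta\le1/m$, the error is at most
$$C\int_0^{1/m}\sqrt{\frac{\mathrm{df}(\beta)}\beta}\,d\beta+\frac C{\sqrt m}\int_{1/m}^\infty\frac{\sqrt{\mathrm{df}(\beta)}}\beta\,d\beta .$$
The claims follow from $\mathrm{df}(\beta)\le\min(n,1/\beta)$ and from (1). ∎

### B.3 Proof of Proposition 4

For a second target $\tilde q$, let
$$\delta(s)=\|X^{\tilde q}_s-X^q_s\|,\qquad\Xi=\int_0^t\|V_{\tilde q}(X_s^q)-V_q(X^q_s)\|\,ds .$$
By Proposition 1(a) for $V_{\tilde q}$, Bihari's inequality applies with $\lambda=4$ and $\Lambda=(en)^C$. If $z\ge1$ there, the bound on the speeds gives $\delta(t)\le Ct\log(en)\,z$ instead. In both cases,
$$\delta(t)\le(1+t)(en)^C\,\Xi^{e^{-4t}}.\tag{8}$$
The path $X^q$ is deterministic, so Proposition 3 gives $\mathbb E\,\Xi\le Ct\sqrt{n/m}\log m$ for $\tilde q=\hat q$. Jensen's inequality proves the first claim.

For the second claim, both flows remain in the ball of radius $B=2+Ct\log(en)$. Repeat the argument with Proposition 1(b), so that $\lambda=11$ and $\Lambda=B^{C_d}$, and use the last statement of Proposition 3. ∎

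### B.4 Proof of Proposition 5

Constants may depend on $\eta$. Put $L=\frac12\log m$, $\nu=\log(en)$ and $\kappa=1-\eta$.

**Construction.** Choose $a\in(0,1)$ with $a^2/\sinh(a^2)=\kappa$, and a unit vector $v$. Define
$$q=\tfrac12(\delta_{av}+\delta_{-av}),\qquad\tilde q=\big(1-\tfrac1m\big)q+\tfrac1{2m}(\delta_{av/2}+\delta_{-av/2}).$$
Let $S$ have $\lfloor n/2\rfloor$ entries $sv$, as many entries $-sv$, and one zero entry if $n$ is odd. Choose $s$ so that $\|S\|=1$; then $s\le2$.

The field $V_q$ commutes with permutations of the particles and with orthogonal maps that preserve $q$. The same holds for $\tilde q$. So for both targets, $0$ is an equilibrium and the half-line $\{rS:r>0\}$ is invariant.

**The radial equation.** At $X=0$, the columns of $E=JS$ are multiples of the unit vector $u=\nabla\varphi(0)v$, and they sum to zero. Thus $EA^*=0$, and $EM=EM_0=E$. Since $u\perp\varphi(0)$, we have $R_0u=u/\beta$. Proposition 1(c) gives, for $r\le1$,
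$$\frac{\dot r}r=2\int_{r^2}^1u^*\Gamma(\Gamma+\beta)^{-1}u\,\frac{d\beta}\beta+O(\nu),\tag{9}$$
where $\Gamma$ is evaluated at $X=0$. An eigenvalue $\lambda\in(0,1]$ of $\Gamma$ enters through
$$\int_{r^2}^1\frac\lambda{\lambda+\beta}\frac{d\beta}\beta=\big(\log(\lambda/r^2)\big)_++O(1).$$

The odd functions form a subspace of $\mathcal H$ that contains $u$ and is invariant under $\Gamma$. Let $\chi_a$ be the odd part of $\varphi(av)$. Then $\|\chi_a\|^2=e^{-a^2}\sinh(a^2)$ and $\langle u,\chi_a\rangle^2=a^2e^{-a^2}$, so the squared projection of $u$ on $\chi_a$ is $\kappa$.

For $q$, the restriction of $\Gamma$ to odd functions is $(1-\alpha)\chi_a\chi_a^*$. For $\tilde q$, it is
$$(1-\alpha)\big[(1-\tfrac1m)\chi_a\chi_a^*+\tfrac1m\chi_{a/2}\chi_{a/2}^*\big].$$
The latter has one eigenvalue of order $1$ and one of order $1/m$. The squared projection of $u$ on its top eigenvector is $\kappa+O(1/m)$. The squared projection of $u$ on its range is a constant $\tilde\kappa\le1$. We have $\tilde\kappa>\kappa$, because the range contains $\chi_{a/2}$ and $x/\sinh x$ is decreasing.

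Write $\ell=\log(1/r)$ and $\tilde\ell=\log(1/\tilde r)$ for the two flows. While both are nonnegative, (9) becomes
$$\dot\ell=-4\kappa\ell+O(\nu),\qquad\dot{\tilde\ell}=-4\kappa\tilde\ell-4(\tilde\kappa-\kappa)(\tilde\ell-L)_++O(\nu).$$

**Separation.** Start both flows at $\ell=\tilde\ell=(1+\eta)L$. Put $y(s)=e^{4\kappa s}\ell(s)$ and $\tilde y(s)=e^{4\kappa s}\tilde\ell(s)$. Then
$$y(s)=(1+\eta)L+O(\nu e^{4\kappa s}),\qquad\tilde y(s)=(1+\eta)L-I(s)+O(\nu e^{4\kappa s}),$$
where
$$I(s)=4(\tilde\kappa-\kappa)\int_0^s\big(\tilde y(s')-Le^{4\kappa s'}\big)_+ds'.$$
By the hypothesis, both error terms are at most $\theta\min(t,1)L$ for $s\le t$. We can make $\theta\le\eta/4$ as small as we wish by enlarging $C$.

First, $\tilde y\le(1+2\eta)L$. So the integrand of $I$ is at most $2\eta L$, and it vanishes for $s'\ge\eta$. As $\tilde\kappa-\kappa\le\eta$, we get $I\le8\eta^3L\le\eta L/4$. Hence $y,\tilde y\ge(1+\eta/2)L$, and the equations remain valid up to time $t$.

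Next, for $s'\le\eta/20$ the integrand is at least $\eta L/4$. Hence $I(t)\ge c_1\min(t,1)L$ for some $c_1=c_1(\eta)>0$. For $C$ large enough,
$$\ell(t)-\tilde\ell(t)\ge\tfrac{c_1}2\min(t,1)Le^{-4\kappa t}\ge1 .$$
Comparing root second moments, the $W_2$-distance between the two flows is at least
$$\tilde r(t)-r(t)\ge r(t)\ge(en)^{-C}m^{-\frac{1+\eta}2e^{-4\kappa t}}.$$
Finally, $\tilde q^{\otimes m}\ge(1-1/m)^mq^{\otimes m}\ge\frac14q^{\otimes m}$. The two-point bound concludes the proof. ∎

**Proof of Remark 2.** Above, $\|V_q(rS)-V_q(0)\|\sim4\kappa r\log(1/r)$ as $r\to0$, and $\kappa$ can be arbitrarily close to $1$.

For an arbitrary target, translate so that $q$ is not carried by the hyperplane $v^\perp$. Then $u^*\Gamma u>0$. The right side of (9) still equals $-r^{-1}\frac d{dr}F_q(rS)$, because $\langle V_q(0),S\rangle=0$ by permutation symmetry. It tends to $+\infty$ as $r\to0$. Since $r\mapsto p_{rS}$ is a Wasserstein geodesic for $r\ge0$, $\lambda$-convexity fails. ∎

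### B.5 Proof of Proposition 7

Let $X(\rho,h)=\big((\rho+(-1)^jh)\zeta^j\big)_j$ and $S=((-1)^j\zeta^j)_j$. The configurations $X(\rho,h)$ are exactly those fixed by the dihedral symmetries of $q_\varepsilon$, acting on points and labels together. So the flows stay in this family. For $q_0$, the rotation by $\pi/N$ also forces $h=0$. We set $\varepsilon=m^{-1/2}$ and bound $h$ from below along the flow for $q_\varepsilon$.

The choice of $N$ gives $e^{O(N)}=m^{o(1)}$, $N!=m^{1+o(1)}$ and $(N/2)!=m^{1/2+o(1)}$.

**Fourier coordinates.** After complexifying $\mathcal H$, we can give $\varphi(x)$ the coordinates
$$e^{-|x|^2/2}\frac{x^u\bar x^v}{\sqrt{2^{u+v}u!v!}},\qquad u,v\ge0 .$$
For $r\in\mathbb Z/n\mathbb Z$, represented with $|r|\le N$, let $a_r=a_r(\rho)$ be the part of $\varphi(\rho)$ with $u-v\equiv r$. Put $a_r'=\partial_\rho a_r$ and $b_r=a_r(1)$. Different residues give orthogonal vectors. Let $b_r^\perp$ be the component of $b_r$ orthogonal to $a_r$.

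At $X(\rho,0)$, in the Fourier basis of $\mathbb C^n$, the columns of $A$ are the $a_r$ and those of $E=JS$ are the $a'_{r+N}$. Moreover,
$$\Sigma_{q_\varepsilon}=\Sigma_{q_0}+\varepsilon\Delta,\qquad\Sigma_{q_0}=\sum_rb_rb_r^*,\qquad\Delta=\sum_rb_{r+N}b_r^* .$$
Every coordinate in residue $r$ has $\max(u,v)\ge|r|$, and one of them has $\{u,v\}=\{|r|,0\}$. Thus, uniformly for $\rho\in[1/2,1]$, each of $\|a_r\|^2$, $\|b_r\|^2$ and $\langle a_r,b_r\rangle$ equals $e^{O(N)}/|r|!$. Also $\|a_r'\|^2\le e^{O(N)}/|r|!$. It follows that
$$\|EA^*\|_1\le\sum_r\frac{e^{O(N)}}{\sqrt{|r|!\,(N-|r|)!}}\le m^{-1/2+o(1)}.\tag{10}$$

**Step 1: the radius stays in a good interval.** Uniformly in $N$, we have $b_0=a_0+(1-\rho)a_0'+O((1-\rho)^2)$. The coordinates $(0,0)$ and $(1,1)$ show that $a_0'$ stays at distance at least $c$ from the line spanned by $a_0$. Hence there are absolute constants $\rho_1\in[1/2,1)$ and $\kappa_0>0$ such that
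$$\|b_0^\perp\|\ge c(1-\rho),\qquad\langle a_0',b_0^\perp\rangle^2\ge\kappa_0\|b_0^\perp\|^2\qquad(\rho_1\le\rho<1).\tag{11}$$

The configuration $X(1,0)$ minimizes $F_{q_0}$. Proposition 1(b) therefore gives, for $\rho\in[0,1)$ and uniformly in $N$,
$$\|V_{q_0}(X(\rho,0))\|\le C(1-\rho)\log\frac e{1-\rho},\qquad F_{q_0}(X(\rho,0))\le C(1-\rho).\tag{12}$$
Testing Pinsker's inequality on $\varphi(0)$ gives
$$F_{q_0}(X(\rho,0))\ge\tfrac12(1-\alpha)^2(e^{-\rho^2}-e^{-1})^2 .$$
The objective decreases along the flow. So if $\rho_0<1$ is close enough to $1$, the radius of the flow for $q_0$ always exceeds $(1+\rho_1)/2$. Integrating the first bound in (12) shows that it stays below $1-2c_t$ on $[0,t]$, for some $c_t>0$ independent of $m$.

By (8) and Proposition 3, the two flows differ by $o(1)$ on $[0,t]$. For large $m$, the flow for $q_\varepsilon$ thus satisfies $\rho\in[\rho_1,1-c_t]$ and $h=o(1)$. All estimates below are uniform over this interval of $\rho$, with constants that may depend on $t$.

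**Step 2: amplification.** We claim that, at $X(\rho,0)$ with target $q_\varepsilon$,
$$\int_{h^2}^1\langle E,K_\beta E\rangle\,d\beta\ge\kappa_0\min\big(\log(1/h^2),\log m\big)-o(\log m)\qquad(0<h\le1).\tag{13}$$

Let $\beta_+=\max(\|EA^*\|^2,1/m)$, which is $m^{-1+o(1)}$ by (10). Let $\beta_1=\max(h^2,\beta_+)$. Since $(I-M)^2\preccurlyeq I-M\preccurlyeq A^*A/\beta$, we have $\|E(I-M)\|^2\le\beta_+/\beta$. The same holds for $M_0$. Replacing $M$ and $M_0$ with $I$ therefore changes the integral over $[\beta_1,1]$ by $O(1)$, and
$$\int_{\beta_1}^1\langle E,K_\beta E\rangle\,d\beta=\big\langle E,\,[\log(\Gamma+\beta_1)-\log(AA^*+\beta_1)]E\big\rangle+O(1).$$

We have $\Gamma\succcurlyeq c(AA^*+b_0b_0^*)$. For a lower bound, we may thus replace $\Gamma$ with $AA^*+b_0b_0^*$, at a cost $O(1)$. The two logarithms then differ only on the plane spanned by $a_0$ and $b_0$. On that plane the first is bounded, by (11). The second equals $\log\beta_1$ in the direction $b_0^\perp$ and is bounded in the direction $a_0$. By (11), the integral over $[\beta_1,1]$ is at least $\kappa_0\log(1/\beta_1)-O(1)$.

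It remains to treat $\beta<\beta_+$. Let $P^\perp$ be the projection on the kernel of $\Sigma_{q_\varepsilon}$. By Woodbury's identity,
$$M^{-1}=I+\alpha A^*\big((1-\alpha)\Sigma_{q_\varepsilon}+\beta\big)^{-1}A\succcurlyeq I+\frac\alpha\beta A^*P^\perp A .$$
The matrix $A^*P^\perp A$ is diagonal, with entries $\|a_r\wedge b_r\|^2/\|b_r\|^2$, which are even in $r$. For $0\le r\le N$, the minor on the coordinates $(r,0)$ and $(r+1,1)$ bounds this entry below by $(1-\rho^2)^2e^{-O(N)}/r!$.

Hence $\|M\|_{\rm op}\le\min(1,\beta/\beta_-)$ for some $\beta_-=m^{-1-o(1)}\le1/m$. Since $\langle E,K_\beta E\rangle\ge-\|M\|_{\rm op}^2/\beta$, the range $\beta<\beta_+$ contributes at least $-1-\log(\beta_+/\beta_-)=-o(\log m)$. This proves (13).

**Step 3: excitation.** Let $\psi(\epsilon)=-\langle V_{q_\epsilon}(X(\rho,0)),S\rangle$ for $|\epsilon|\le1/2$. We claim that
$$\psi(m^{-1/2})\ge m^{-1-o(1)}.\tag{14}$$

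Put $D=EA^*+AE^*$. In the notation of B.1, $\psi(\epsilon)=-\int\operatorname{Tr}D(U-U_0)\,d\beta$. Only $U$ depends on $\epsilon$, through $\partial_\epsilon R=-(1-\alpha)R\Delta R$. By symmetry, $\psi(0)=0$.

We have $\pm\Delta\preccurlyeq C\Gamma$ and $AA^*\preccurlyeq C\Gamma$. So $\partial^2_\epsilon U=R\Gamma^{1/2}W_\beta\Gamma^{1/2}R$ with $\|W_\beta\|_{\rm op}\le C$. By (2) and (10),
$$|\psi''|\le C\|D\|_1\le m^{-1/2+o(1)}.$$
It therefore suffices to show that $\psi'(0)\ge m^{-1/2-o(1)}$.

At $\epsilon=0$, let $\omega(\beta)=\operatorname{Tr}DR\Delta R$. Differentiation gives
$$\psi'(0)=(1-\alpha)\int_0^\infty\big[\omega-2\alpha\operatorname{Re}\operatorname{Tr}(AA^*R\Delta RDR)\big]d\beta .$$
From $R\Gamma R=R-\beta R^2$ we get $2\operatorname{Re}\operatorname{Tr}(\Gamma R\Delta RDR)=2\omega+\beta\omega'$. Integration by parts shows that this has the same integral as $\omega$. The boundary terms vanish because $\Delta$ is supported on the finite-dimensional range of $\Gamma$. Hence
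$$\psi'(0)=2(1-\alpha)^2\int_0^\infty\operatorname{Re}\operatorname{Tr}(\Sigma_{q_0}R\Delta RDR)\,d\beta=2(1-\alpha)^2\sum_r\int_0^\infty(z_r+z_{r+N})\,g_rf_{r+N}\,d\beta,\tag{15}$$
where $z_r=b_r^*Rb_r$, $f_r=b_r^*Ra_r$ and $g_r=b_r^*Ra_r'$.

Drop the index $r$ for a moment. On each residue class, $\Gamma=\alpha aa^*+(1-\alpha)bb^*$. Direct inversion gives
$$Rb=\frac{\beta b+\alpha\|a\|^2b^\perp}Q,\qquad Q=\beta^2+\beta\big(\alpha\|a\|^2+(1-\alpha)\|b\|^2\big)+\alpha(1-\alpha)\|a\|^2\|b^\perp\|^2 .$$
Thus $z>0$ and $0<f=\beta\langle a,b\rangle/Q\le\langle a,b\rangle/\beta$. Also $z,f\le C$, because $aa^*,bb^*\preccurlyeq C\Gamma$.

On a coordinate of degree $j=u+v$, the ratio $a'/a$ is $j/\rho-\rho$, and the ratio $b/a$ is proportional to $\rho^{-j}$. Both increase with $j$. Their covariance under weights proportional to the squared coordinates of $a$ is therefore nonnegative, which says that $\langle a',b^\perp\rangle\ge0$. Since $j\ge|r|$, we also have $\langle a',b\rangle\ge(|r|-1)\langle a,b\rangle$. Consequently
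$$g_r\ge(|r|-1)f_r .$$

So all terms of (15) with $r\ne0$ are nonnegative. The term $r=0$ is at least
$$-C\int_0^\infty\min(1,1/\beta)\min\big(1,\langle a_N,b_N\rangle/\beta\big)\,d\beta\ge-m^{-1+o(1)}.$$
For $r=N/2$ we have $f_{r+N}=f_r$ and $\|a\|\le C\|b\|$. On the interval $\|b\|^2\le\beta\le2\|b\|^2$ we get $Q\le C\|b\|^4$, so $z\ge c$ and $f\ge c\langle a,b\rangle/\|b\|^2$. This term is thus at least
$$c\,\frac{\langle a_{N/2},b_{N/2}\rangle^2}{\|b_{N/2}\|^2}\ge m^{-1/2-o(1)}.$$
This proves (14).

**Step 4: integration.** By Proposition 1(c), (13) and (14), the flow for $q_\varepsilon$ has $h>0$ on $(0,t]$ and satisfies
$$\dot h\ge m^{-1-o(1)}+h\big[2\kappa_0\min(\log(1/h^2),\log m)-o(\log m)\big].$$
Write $h=m^{-w}$. The first term gives $w(1/\log m)\le1+o(1)$. From then on,
$$\dot w\le-2\kappa_0\min(2w,1)+o(1).$$
The solution of the limiting equation from $w=1$ is $1-2\kappa_0s$ until $4\kappa_0s=1$, and $\frac12e^{1-4\kappa_0s}$ afterwards. The second expression always dominates the first. By comparison, $w(t)\le\frac12e^{1-4\kappa_0t}+o(1)$.

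Pushing both flows forward by $x\mapsto|x|$ shows that their $W_2$-distance is at least $h(t)$. Since $\mathrm{KL}(q_\varepsilon\|q_0)\le\varepsilon^2=1/m$, the two-point bound proves the proposition with $c=4\kappa_0$. ∎

### B.6 Proof of Proposition 8

Constants may depend on $Y$. At $X=Y$, the operator $A$ is injective and $\Gamma=AA^*$. Let $P^\perp$ project on the orthogonal complement of its range. For $\beta\le1$,
$$R=R_0=P^\perp/\beta+O(1),\qquad M_0=O(\beta),\qquad M=(1-\alpha)I+O(\beta).$$
Since $V_q(Y)=0$, Proposition 1(c) gives
$$V_q(Y+Z)=4(1-\alpha)^2\log(1/\|Z\|)\,J^*P^\perp JZ+O(\|Z\|).$$
For $v\ne0$, the function $\nabla\varphi(y_i)v:x\mapsto v\cdot(x-y_i)\,k(x,y_i)$ is not a linear combination of the $k(\cdot,y_j)$, by linear independence of exponential monomials. Hence $J^*P^\perp J$ is positive definite. For small $Z$, this gives
$$\langle V_q(Y+Z),Z\rangle\ge c\|Z\|^2\log(1/\|Z\|).$$
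Integrating along the flow proves (a).

The same inequality gives $\|Z-\gamma V_q(Y+Z)\|\ge2\|Z\|$ whenever $\|Z\|\le ce^{-C/\gamma}$. Now $W_2(p_X,q)$ is the distance from $X$ to the finite set of permutations of $Y$. Suppose that the iterates eventually remain within $ce^{-C/\gamma}$ of this set. If $c$ is small, their steps are too short to pass from one permutation to another. The distance then at least doubles at each step, so it must be zero. This proves the alternative in (b).

Finally, let $d\ge2$ and $\Psi=\mathrm{Id}-\gamma V_q$. Let $\mathcal O$ be the set of configurations whose points are distinct from one another and from the $y_j$. Its complement is a finite union of affine subspaces of codimension $d$, so $\mathcal O$ is connected and has full measure.

By Chazal et al. (2024, Proposition 6), $F_q$ is a linear combination of entries of $K\log K$ for two weighted Gram matrices $K$, one on the $x_i$ and one on all the $x_i$ and $y_j$. On $\mathcal O$ these matrices are positive definite, so $\Psi$ is real analytic there.

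The map $\Psi$ is a bounded continuous perturbation of the identity, so it is onto by Brouwer's theorem. It is locally Hölder of every exponent below $1$, so $\Psi(\mathcal O^c)$ is a null set. By Sard's theorem, the Jacobian determinant of $\Psi$ is therefore not identically zero on $\mathcal O$. By analyticity, it is nonzero almost everywhere.

It follows that preimages of null sets under $\Psi$ are null. By induction, the initial configurations that reach a permutation of $Y$ in finitely many steps form a null set. ∎
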